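# How Far Can PoisoningGuard Be Improved? A Sharp Constant for Vote Counting with Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

PoisoningGuard defends a multi-label classifier against data poisoning by predicting the $k$ labels that receive the most votes from an ensemble. We ask how much more poisoning any other function of the vote counts could withstand. We work in a model where labels are independent, their counts follow a smooth distribution, and $k$ is a fixed fraction of a growing number of labels. As the permitted loss of precision tends to zero, the best possible improvement is exactly the factor
$$1+2\sqrt{q(1-q)}\ \le\ 2,$$
where $q$ is the probability that a label at the top-$k$ cutoff is correct. The impossibility result holds for arbitrary functions of the counts, with unlimited computation. A polynomial-time rule with an explicit certificate attains the factor. In log-concave location models, we also show that no such rule gains more than a factor of two at any precision above chance.

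## 1 Introduction

A *multi-label classifier* predicts a set of labels for each input. Its robustness to data poisoning can be measured by its *certified intersection size*, the number of ground-truth labels that it predicts under every attack of a given size. PoisoningGuard [1] trains many base classifiers on small parts of the data and returns the $k$ most frequent labels. Its certificate exploits the fact that the attacker must share one budget among all the labels it wants to change.

Such a defense could be improved by analyzing it more tightly, or by replacing the top-$k$ rule. The second possibility is harder to limit. A rule may treat labels asymmetrically, use hash functions, or inspect the counts for signs of tampering. An attack on one label may then undo an attack on another, so single-label lower bounds do not add up.

**Our contribution.** We settle both possibilities, for small losses of precision, in the smooth many-label model of Section 3.1. As in PoisoningGuard, the base classifiers are given, a corrupted base classifier may vote arbitrarily, and the defense reads the label frequencies. The *tolerance* of a defense is the largest attack under which it still certifies a target precision.

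Our main technical step is an attack that works against every rule. We let the attacker buy extra votes at a fixed price. An exchange argument shows that a rule which keeps a correct label must also accept an incorrect label with somewhat fewer votes. The size of this gap is inversely proportional to the price. Setting the price to the slope of the rule's own robustness curve gives a differential inequality for that curve. Our results are as follows:

- We compute the tolerance of PoisoningGuard in the model. A tighter analysis of the top-$k$ rule cannot increase it (Theorem 1).
- No rule improves this tolerance by more than $1+2\sqrt{q(1-q)}+o(1)$ as the loss of precision tends to zero. In log-concave location models, the factor is at most 2 at every precision above chance (Theorem 2).
- We construct a rule, SparseCut, whose certificate needs no distributional assumption (Theorem 3). In the model, it attains the factor $1+2\sqrt{q(1-q)}-o(1)$ (Theorem 4).

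## 2 Background and Related Work

**Provable defenses.** Bagging [2] and Deep Partition Aggregation (DPA) [3] certify a plurality vote. MultiGuard [4], PORE [5] and PoisoningGuard [1] certify the intersection of a top-$k$ vote with a given set, and they are the closest earlier work. Run-off elections [6] change the rule for single-label prediction. Other work tightens certificates by considering several predictions together [7, 8] or by inspecting the base classifiers [9]. Each of these analyzes particular voting rules, whereas we optimize over the rule.

**Limits on robustness.** The Lethal Dose Conjecture [10] concerns the order of magnitude of tolerable poisoning for a single prediction. Concentration of measure [11] and optimal transport [12] give limits that hold for all classifiers. Our function $\rho$ below is a testing bound in the spirit of [12], where each point has its own perturbation radius. Here the labels share a budget and are predicted jointly, and the difficulty is to show that an effective radius exists. Lower bounds for private top-$k$ selection [13] concern a different stability requirement. We know of no earlier sharp bound on the certified intersection size over all rules.

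**Borrowed ideas.** Our exchange step is the weak-monotonicity argument of mechanism design [14], applied to the attacker. SparseCut places its thresholds where few labels lie, as transductive max-margin methods do [15]. This forces the attacker to roughly preserve the histogram of counts, an effect familiar from quota mechanisms [16].

## 3 Our Design

### 3.1 Problem Formulation

**Data poisoning attacks.** There are $C$ labels and $N$ base classifiers. For a testing input, each base classifier votes for at most $k_b$ labels, giving one row of a *vote table*. (Appendix A treats rows with exactly $k_b$ labels.) Let $n_l$ be the frequency of label $l$, and let $L$ be the ground-truth set. The attacker replaces at most $\tilde T$ rows. For DPA, $\tilde T=T$ under $T$ additions or deletions, and $\tilde T=2T$ under $T$ modifications. Write $B=k_b\tilde T$.

**Certified intersection size.** A *rule* $H$ is any map from frequency vectors to sets of $k$ labels. Call $y$ *reachable* from $n$ if two tables with frequencies $n$ and $y$ differ in at most $\tilde T$ rows. The best certificate for $H$ that depends only on $n$ and $L$ is
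$$R_H=\min\{|H(y)\cap L|:\ y\text{ is reachable from }n\}.$$
A randomized rule whose certificate must hold for the realized seed is a mixture of rules, so our limits cover it too.

**The many-label model.** Fix $k_b$ and $\kappa\in(0,1)$. Let $C\to\infty$ with $k=\lfloor\kappa C\rfloor$. Let an integer scale $K$ tend to infinity at any rate, and let $N\ge 2KC/k_b$. Draw i.i.d. pairs $(X_l,Y_l)\in[0,1]\times\{0,1\}$, and set
$$n_l=\lfloor KX_l\rfloor,\qquad L=\{l:Y_l=1\}.$$
Write $\Pr(X_l>x,\ Y_l=i)=F_i(x)=\int_x^\infty f_i$. Define the cutoff $\theta$ by $F_0(\theta)+F_1(\theta)=\kappa$, and put
$$r_0=F_1(\theta),\qquad q=\frac{f_1(\theta)}{f_0(\theta)+f_1(\theta)},\qquad A=qf_0(\theta)=(1-q)f_1(\theta).$$
Without attacks, the top-$k$ rule has limiting precision $r_0/\kappa$.

**Assumption 1.** *The functions $f_0,f_1$ are Lipschitz on $\mathbb R$. Each is positive exactly on an open subinterval of $(0,1)$ containing $\theta$. Wherever $f_0+f_1>0$, the function $\varphi=(1-q)f_1-qf_0$ has the sign of $x-\theta$.*

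The last condition says that labels above the cutoff are correct with probability more than $q$, and labels below it with probability less than $q$. A *log-concave location model* additionally has $f_0(x)=(1-p)g(x)$ and $f_1(x)=pg(x-\delta)$, where $g$ is a log-concave density, $p\in(0,1)$ and $\delta>0$.

**Tolerance.** Let $\tilde T=\lfloor\tau KC/k_b\rfloor$. For $r<r_0$, the optimal tolerance at precision $r/\kappa$ is
$$\tau^*(r)=\sup\Big\{\tau\in[0,1]:\ \limsup_{C\to\infty}\ \max_H\ \mathbb E R_H/C\ge r\Big\}.$$
The rule may depend on $\tau$ and on the model. We define $\tau_{\rm PG}(r)$ in the same way, using the expected certificate of PoisoningGuard.

### 3.2 The Tolerance of PoisoningGuard

Let $x_1\ge x_2\ge\cdots$ be the frequencies of the labels in $L$, and let $x_1'\ge x_2'\ge\cdots$ be the others. Theorem 2 of [1] certifies intersection size $j$ if
$$\max_{1\le t\le |L|-j+1}\frac{\sum_{i=j}^{j+t-1}x_i-\min(k_b,t)\tilde T}{t}>\min_{1\le t\le k-j+1}\frac{\sum_{i=k-j+2-t}^{k-j+1}x'_i+\min(k_b,t)\tilde T}{t}.\tag{1}$$
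With exact label probabilities, its bagging certificate for modifications has the same form up to rounding, with one row for each possible subsample.

For $\max(0,\kappa-\int f_0)<r\le r_0$, define $a(r)\ge\theta\ge b(r)$ and the *joint margin* $\Gamma(r)$ by
$$F_1(a(r))=r,\qquad F_0(b(r))=\kappa-r,\qquad \Gamma(r)=\int_r^{r_0}\big(a(s)-b(s)\big)\,ds.$$
Thus $\Gamma(r)$ is the scaled total lead of the weakest $(r_0-r)C$ correct predictions over their strongest incorrect replacements.

**Theorem 1** (Tolerance of PoisoningGuard). *Under Assumption 1, for $r<r_0$ in this range, $\tau_{\rm PG}(r)$ equals the tolerance of the top-$k$ rule with its best certificate $R_H$, and $\tau_{\rm PG}(r)\ge\Gamma(r)/2$. As $r\uparrow r_0$,*
$$\tau_{\rm PG}(r)=\frac{1+o(1)}{1+2\sqrt{q(1-q)}}\cdot\frac{(r_0-r)^2}{2A}.$$

*Proof.* See Appendix A. $\square$

### 3.3 A Limit for Every Rule

**Deriving the limit.** Suppose that a rule certifies $r(\tau)C$ labels, and let $\lambda=-r'(\tau)$. Price the addition and removal of votes slightly above their marginal values to the attacker. The two prices sum to about $\lambda$, and an optimal attacker buys few extra votes.

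Now compare two instances that differ in one label. In the first, the label is correct and has frequency $j$. In the second, it is incorrect and has frequency $j-DK$, where $D<1/\lambda$. If the optimal attack kept this label in the first instance and excluded it in the second, swapping the two attacks would improve their total value. Hence the attacked rule is no more accurate than a test in which every incorrect label has received $DK$ extra votes.

The Neyman–Pearson bound for that test is
$$\rho(D)=\min_{\mu\in[0,1]}\Big\{\mu\kappa+\int\big[(1-\mu)f_1(x)-\mu f_0(x-D)\big]_+dx\Big\}.$$
For small $D$, it is at most $r_0-AD+o(D)$. This suggests $(r_0-r)(-r')\gtrsim A$, and hence $(r_0-r)^2\gtrsim2A\tau$. The next theorem makes this outline rigorous.

**Theorem 2** (Limit on Tolerance). *Under Assumption 1, the following hold.*

*(a) As $r\uparrow r_0$, we have $\tau^*(r)\le(1+o(1))\,(r_0-r)^2/(2A)$.*

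*(b) In a log-concave location model, $\tau^*(r)\le\Gamma(r)\le2\tau_{\rm PG}(r)$ for every $r\in(p\kappa,r_0)$.*

*(c) Suppose $k_b=1$ and the table is uniformly random given its frequencies. If the defense and its certificate may read the entire table, the upper bounds in (a) and (b) hold after multiplication by 2.*

*Proof.* See Appendix B. $\square$

The value $p\kappa$ in (b) is the chance level. A rule that ignores the votes attains it under any attack.

### 3.4 SparseCut

**Building the rule.** Against top-$k$ voting, the attacker moves labels just across the cutoff, where they pile up. SparseCut has many nearly equivalent cutoffs and chooses an uncrowded one. The attacker cannot crowd them all. At the chosen cutoff, it must therefore pay once to bring labels to the threshold and again to clear the resulting pile. To move the cutoff while still predicting $k$ labels, we give two halves of the labels separate thresholds.

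Fix integers $w,h\ge1$ and a real $\nu>0$. For $t=(t_1,t_2)\in\mathbb Z^2$, let $t(l)=t_1$ for odd $l$ and $t(l)=t_2$ for even $l$. Define
$$S_t(y)=\{l:y_l>t(l)\},\qquad W_t(y)=\sum_l\big(h-|y_l-t(l)|\big)_+,$$
$$\Psi_t(y)=\tfrac\nu2W_t(y)+\big||S_t(y)|-k\big|.$$
Let $\hat\theta(y)$ be the $k$th largest entry of $y$. SparseCut minimizes $\Psi_t(y)$ over the pairs with $|t_i-\hat\theta(y)|\le2w$. It returns $S_t(y)$, padded or trimmed to size $k$. Ties, padding and trimming follow a fixed order.

**Deriving the certified intersection size.** Put $\psi_l(x)=\min(|x-t(l)|,h)$. We charge $\nu\psi_l(n_l)$ for moving label $l$ across its threshold. The value of the clean selection, less all profitable crossings, is
$$Q_t=|S_t(n)\cap L|-q|S_t(n)|-\sum_{l\in S_t(n)\cap L}\big(1-q-\nu\psi_l(n_l)\big)_+-\sum_{l\notin S_t(n)\cup L}\big(q-\nu\psi_l(n_l)\big)_+.$$

**Theorem 3** (Certified Intersection Size). *Let $n$, $L$ and $q\in[0,1]$ be arbitrary. Let $\theta_0=\hat\theta(n)$, and let $I$ be a set of $k$ most frequent labels. Suppose that*
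$$\sum_{l\in I}(\theta_0+w-n_l)_+>B\quad\text{and}\quad\sum_{l\notin I}(n_l-\theta_0+w)_+>B.\tag{2}$$
*Then SparseCut satisfies*
$$R_H\ge qk+\min_{t:\,|t_i-\theta_0|\le3w}\Big(Q_t+\tfrac\nu2W_t(n)\Big)-\frac1{2w+1}\sum_{s=-w}^{w}\Psi_{(\theta_0+s,\theta_0-s)}(n)-\nu B-\frac{(\nu h+1)B}{w}.\tag{3}$$

*Proof.* See Appendix C. $\square$

**Computing the certified intersection size.** The prediction and the certificate each take $O(w^2C)$ arithmetic operations. No base classifier is retrained.

## 4 Evaluation

Our evaluation is analytical, and we report no experiments. Evaluating (3) in the model shows that Theorem 2(a) is sharp.

**Theorem 4** (Optimality). *Suppose Assumption 1 holds. For each sufficiently small $\tau>0$, SparseCut with $w=\lceil\tau^{1/3}K\rceil$, $h=\lceil\tau^{2/5}K\rceil$ and $\nu=\sqrt{A/(2\tau)}/K$ certifies at least*
$$\big(r_0-\sqrt{2A\tau}-O(\tau^{17/30})\big)\,C$$
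*labels with probability tending to one. Consequently,*
$$\lim_{r\uparrow r_0}\frac{\tau^*(r)}{\tau_{\rm PG}(r)}=1+2\sqrt{q(1-q)}.$$

*Proof.* See Appendix D. $\square$

**Comparing the methods.** Let $X_l\sim\mathrm{Beta}(2,2)$, $\Pr(Y_l=1\mid X_l)=X_l$ and $\kappa=1/2$. Then $q=1/2$, $A=3/8$, and the clean precision is $11/16$. As $\varepsilon\to0$, the tolerances at precision $11/16-\varepsilon$ are as follows.

| Method | Tolerance |
|---|---|
| Label-by-label certificate, (1) with $t=1$ | $0$ |
| PoisoningGuard | $(1+o(1))\,\varepsilon^2/6$ |
| SparseCut | $(1+o(1))\,\varepsilon^2/3$ |
| Best possible rule | $(1+o(1))\,\varepsilon^2/3$ |

The first entry is zero because $\tilde T$ eventually exceeds every frequency for any $\tau>0$.

**Impact of $q$.** The limiting factor depends on the model only through $q$. It equals $2$ at $q=0.5$, $1.8$ at $q=0.2$ or $0.8$, and $1.6$ at $q=0.1$ or $0.9$. It always exceeds one, so top-$k$ voting is suboptimal in every model satisfying Assumption 1.

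## 5 Conclusion

For smooth, independent label frequencies and small losses of precision, the best function of the vote counts tolerates $1+2\sqrt{q(1-q)}$ times as much poisoning as PoisoningGuard. In this regime, a larger gain requires different base classifiers or information beyond their vote counts. We have not determined the exact optimum at a fixed loss of precision, or whether the extra factor in Theorem 2(c) is necessary.

## A Proof of Theorem 1

**Lemma 1.** *Every $y$ reachable from $n$ satisfies*
$$\sum_l(y_l-n_l)_+\le B,\qquad \sum_l(n_l-y_l)_+\le B.\tag{4}$$
*Conversely, in the model with $\tau\in(0,1]$ and large $C$, every $y\in\{0,\dots,K\}^C$ satisfying (4) is reachable.*

*Proof.* Replacing a row adds at most $k_b$ votes and removes at most $k_b$ votes.

For the converse, a frequency vector with entries at most $m$ and sum at most $k_bm$ fits into $m$ rows. To see this, list the votes label by label and deal them cyclically. For large $C$, we have $\tilde T\ge K$ and $N-\tilde T\ge KC/k_b\ge K$. Put $\min(n,y)$ into $N-\tilde T$ common rows. In the remaining rows, put $(n-y)_+$ in one table and $(y-n)_+$ in the other. $\square$

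If rows must contain exactly $k_b$ labels, add $k_b$ padding labels. Fill the unused slots row by row, starting with the common rows and cycling through the padding labels. The padding frequencies then depend only on the total of the other frequencies, so they give a rule no new information. These labels change an intersection size by at most $k_b=o(C)$.

**Simplifying the certificate.** Fix $\tau>0$, so that $\tilde T\ge K$ for large $C$. Inequality (1) holds exactly when some $\zeta\in[0,K]$ lies strictly between its two sides. The left side exceeds $\zeta$ exactly when
$$\sum_{i=j}^{j+t-1}(x_i-\zeta)>\min(k_b,t)\tilde T$$
for some $t$. No $t\le k_b$ can satisfy this, since each summand is at most $\tilde T$. The right side of (1) is treated in the same way. Thus (1) holds exactly when, for some $\zeta\in[0,K]$,
$$\sum_{i\ge j}(x_i-\zeta)_+>B\quad\text{and}\quad\sum_{i\le k-j+1}(\zeta-x_i')_+>B.\tag{5}$$
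Both sums are nonincreasing in $j$.

**Taking the limit.** Let $j=\lceil rC\rceil$ and $\zeta=zK$. By the Glivenko–Cantelli theorem, the two sums divided by $KC$ converge in probability, uniformly in $z\in[0,1]$, to
$$U(z)=\int_{-\infty}^{a(r)}(x-z)_+f_1(x)\,dx,\qquad V(z)=\int_{b(r)}^\infty(z-x)_+f_0(x)\,dx.$$
The function $U$ is nonincreasing and $V$ is nondecreasing. They meet at some $z^*\in(b(r),a(r))$. Their common value $P(r)=\max_z\min(U(z),V(z))$ is positive and continuous in $r$.

If $\tau<P(r)$, then (5) holds with probability tending to one.

If $\tau>P(r)$, choose $r'<r$ with $\tau>P(r')$, and take $j$ and $z^*$ for $r'$. Cap every $x_i$ with $i\ge j$ at $\lfloor z^*K\rfloor$. Raise every $x'_i$ with $i\le k-j+1$ to at least $\lfloor z^*K\rfloor+1$. By Lemma 1, the resulting vector is reachable with probability tending to one. In it, $k-j+1$ incorrect labels beat all but at most $j-1$ correct labels, so the top-$k$ rule predicts fewer than $j$ correct labels. Hence both tolerances in the theorem equal $P(r)$.

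**Estimating $P$.** Write $a=a(r)$ and $b=b(r)$. Since $\int_\theta^af_1=\int_b^\theta f_0=r_0-r$,
$$2P(r)\ge\int_\theta^a(x-z^*)f_1\,dx+\int_b^\theta(z^*-x)f_0\,dx=\int_\theta^axf_1\,dx-\int_b^\theta xf_0\,dx=\Gamma(r).$$
As $r\uparrow r_0$, we have $P(r)\sim f_1(\theta)(a-z^*)^2/2$ and $P(r)\sim f_0(\theta)(z^*-b)^2/2$. Also $a-b\sim(r_0-r)/A$, because $1/A=1/f_0(\theta)+1/f_1(\theta)$. Therefore
$$\frac{(r_0-r)^2}{A^2}\sim2P(r)\big(f_0(\theta)^{-1/2}+f_1(\theta)^{-1/2}\big)^2=2P(r)\,\frac{1+2\sqrt{q(1-q)}}A.\qquad\square$$

## B Proof of Theorem 2

We use two published facts.

- **Concentration [17].** In a product probability space with $C$ coordinates, the Hamming distance from a random point to an event of probability at least $1/2$ is at most $C^{2/3}$ with probability $1-o(1)$. This holds uniformly over the space and the event.
- **Differentiability [18].** A real function on an open rectangle of $\mathbb R^2$ that is nonincreasing in each coordinate is Fréchet differentiable almost everywhere.

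Fix any sequence of rules $H$. An *instance* is $\omega=(n_l,Y_l)_{l\le C}$. For $y\in\{0,\dots,K\}^C$, put
$$\mathrm{up}(y)=\frac{\sum_l(y_l-n_l)_+}{KC},\qquad \mathrm{dn}(y)=\frac{\sum_l(n_l-y_l)_+}{KC}.$$
For $u,v>0$, define the random variable
$$G_C(u,v)=\min\big\{|H(y)\cap L|/C:\ y\in\{0,\dots,K\}^C,\ \mathrm{up}(y)\le u,\ \mathrm{dn}(y)\le v\big\}.$$

**Lemma 2.** *Every subsequence has a further subsequence with the following property. There is a deterministic function $\gamma$, nonincreasing in each coordinate, such that $G_C(u,v)\to\gamma(u,v)$ in probability at every continuity point of $\gamma$.*

*Proof.* Let $\gamma_C(u,v)$ be the smallest median of $G_C(u,v)$. It is bounded and nonincreasing in each coordinate. Pass to a subsequence on which it converges at all rational points, and extend the limit to a monotone function $\gamma$.

Changing $C^{2/3}$ coordinates of $\omega$ changes each of $\mathrm{up}(y)$, $\mathrm{dn}(y)$ and $|H(y)\cap L|/C$ by at most $C^{-1/3}$, for every fixed $y$. Take rational numbers $u'<u<u''$ and $v'<v<v''$. Apply concentration to the events $G_C(u',v')\le\gamma_C(u',v')$ and $G_C(u'',v'')\ge\gamma_C(u'',v'')$. With probability tending to one,
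$$\gamma_C(u'',v'')-C^{-1/3}\le G_C(u,v)\le\gamma_C(u',v')+C^{-1/3}.$$
Let $C\to\infty$, and then let the rational points approach $(u,v)$. $\square$

**Lemma 3.** *Suppose $\gamma$ is differentiable at $(u,v)$, with gradient $-(\alpha_0,\beta_0)$. If $D\ge0$ and $(\alpha_0+\beta_0)D<1$, then $\gamma(u,v)\le\rho(D)$.*

*Proof.* Choose $\epsilon>0$ such that $\alpha=\alpha_0+\epsilon$ and $\beta=\beta_0+\epsilon$ satisfy $(\alpha+\beta)D<1$. Write $\gamma_0=\gamma(u,v)$.

*Step 1: a priced attack.* For every sufficiently small $\eta>0$, differentiability gives
$$\gamma(u+s,v+t)\ge\gamma_0-\alpha_0s-\beta_0t-\epsilon\eta/8\qquad(0\le s,t\le2\eta).$$
Continuity points of $\gamma$ are dense. Apply Lemma 2 on a sufficiently fine finite net of them, and use the monotonicity of $G_C$. With probability tending to one,
$$G_C(u+s,v+t)\ge\gamma_0-\alpha_0s-\beta_0t-\epsilon\eta/4\quad\text{for all }s,t\in[0,\eta].\tag{6}$$

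Call $y$ *feasible* if $\mathrm{up}(y)\le u+\eta$ and $\mathrm{dn}(y)\le v+\eta$. With a fixed tie-breaking order, let $y^\omega$ be the feasible minimizer of
$$J_\omega(y)=|H(y)\cap L|/C+\alpha(\mathrm{up}(y)-u)_++\beta(\mathrm{dn}(y)-v)_+.$$
Put $S^\omega=H(y^\omega)$. Call $\omega$ *good* if $\mathrm{up}(y^\omega)\le u+\eta/2$ and $\mathrm{dn}(y^\omega)\le v+\eta/2$.

If (6) holds, every feasible $y$ that violates one of these two bounds has $J_\omega(y)\ge\gamma_0+\epsilon\eta/4$. On the other hand, $\min J_\omega\le G_C(u,v)$, which converges to $\gamma_0$ in probability. Hence $\omega$ is good with probability $1-o(1)$. Inequality (6) also gives
$$\mathbb E|S^\omega\cap L|/C\ge\gamma_0-(\alpha+\beta)\eta-o(1).\tag{7}$$

*Step 2: exchanging attacks.* Let $d=\lfloor DK\rfloor$ and $C\ge2/\eta$. Suppose that two good instances $\omega,\omega'$ agree except at label $l$, where they equal $(j,1)$ and $(j-d,0)$ respectively. We claim that
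$$l\in S^\omega\ \Longrightarrow\ l\in S^{\omega'}.\tag{8}$$

Passing from $\omega$ to $\omega'$ can only increase $\mathrm{up}(y)$ and decrease $\mathrm{dn}(y)$. Each changes by at most $d/(KC)\le1/C$. Since both instances are good, each minimizer is feasible for the other instance. If (8) failed, we would have
$$J_{\omega'}(y^\omega)\le J_\omega(y^\omega)+\frac{\alpha D-1}C,\qquad J_\omega(y^{\omega'})\le J_{\omega'}(y^{\omega'})+\frac{\beta D}C.$$
Adding these gives $J_{\omega'}(y^\omega)+J_\omega(y^{\omega'})<J_\omega(y^\omega)+J_{\omega'}(y^{\omega'})$, which contradicts optimality.

*Step 3: averaging.* Let $p_i(j)=\Pr(n_l=j,\ Y_l=i)$. Choose $l$ uniformly at random, and draw the other coordinates from the model. For $0\le j\le K$, define:

- $\sigma_1(j)$ as the probability that the instance is good and $l\in S^\omega$, when coordinate $l$ is set to $(j,1)$;
- $\sigma_0(j)$ as the probability that the instance is not good or $l\in S^\omega$, when coordinate $l$ is set to $(j,0)$.

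For $j<0$, put $\sigma_0(j)=1$. By (8), $\sigma_1(j)\le\sigma_0(j-d)$. Independence of the coordinates and $|S^\omega|=k$ give
$$\sum_jp_1(j)\sigma_1(j)\ge\mathbb E|S^\omega\cap L|/C-o(1),\qquad \sum_j\big(p_1(j)\sigma_1(j)+p_0(j)\sigma_0(j)\big)\le\kappa+o(1).$$
Thus, for every $\mu\in[0,1]$,
$$\begin{aligned}\sum_jp_1(j)\sigma_1(j)&\le\mu\kappa+\sum_j\big[(1-\mu)p_1(j)-\mu p_0(j-d)\big]\sigma_1(j)+o(1)\\&\le\mu\kappa+\int\big[(1-\mu)f_1(x)-\mu f_0(x-d/K)\big]_+dx+o(1).\end{aligned}$$
Combine this with (7), let $C\to\infty$, and then let $\eta\to0$. $\square$

**Lemma 4.** *We have $\rho(0)\le r_0$, and $\rho(D)\le r_0-AD+o(D)$ as $D\downarrow0$. In a log-concave location model, $\rho(a(s)-b(s))\le s$ for all $s\in(p\kappa,r_0)$.*

*Proof.* Taking $\mu=q$ gives
$$\rho(D)\le q\kappa+\int\big[\varphi(x)+q(f_0(x)-f_0(x-D))\big]_+dx.$$
At $D=0$, the right side is $q\kappa+(1-q)r_0-q(\kappa-r_0)=r_0$.

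The difference quotients of the integrand at $D=0$ are bounded, because $f_0$ is Lipschitz. Almost everywhere on $\{\varphi=0\}$, we have $f_0=f_0'=0$. By dominated convergence, the right derivative of the integral at $D=0$ is
$$q\int_{\{\varphi>0\}}f_0'=q\int_\theta^\infty f_0'=-qf_0(\theta)=-A.$$

For the last claim, write $a=a(s)$ and $b=b(s)$. Since $s>p\kappa$,
$$\int_{a-\delta}^\infty g=\frac sp>\frac{\kappa-s}{1-p}=\int_b^\infty g.$$
Hence $a-\delta<b$, and $g$ is positive at both points. Choose $\mu$ with $(1-\mu)f_1(a)=\mu f_0(b)$. For $D=a-b$ and $x=a+e$, the bracket in the definition of $\rho(D)$ is a positive multiple of
$$\frac{g(a-\delta+e)}{g(a-\delta)}-\frac{g(b+e)}{g(b)}.$$
By log-concavity, this is nonnegative for $e\ge0$ and nonpositive for $e\le0$. Therefore
$$\rho(a-b)\le\mu\kappa+(1-\mu)s-\mu(\kappa-s)=s.\qquad\square$$

**Integrating the bound.** Let $r_1<r<r_0$. Suppose that $\Delta:(r_1,r_0]\to[0,\infty)$ is continuous and that $\rho(\Delta(s))\le s$ for $s\in(r_1,r_0)$. Put $\Phi(s)=\int_s^{r_0}\Delta$. We show that
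$$\tau^*(r)\le\Phi(r).\tag{9}$$

Let $\tau\in(0,1]$, and suppose that some sequence of rules has $\mathbb ER_H/C\ge r-o(1)$ along a subsequence. By Lemma 1,
$$R_H/C\le G_C(u,v)\quad\text{for fixed }u,v<\tau\text{ and large }C.\tag{10}$$
Take $\gamma$ from Lemma 2. At every differentiability point in $(0,\tau)^2$, we have $r\le\gamma\le r_0$. The first inequality follows from (10), and the second from Lemmas 3 and 4 with $D=0$.

At such a point, let $\lambda=-\partial_u\gamma-\partial_v\gamma$. For $s\in(r_1,\gamma)$ we have $\rho(\Delta(s))<\gamma$, so Lemma 3 forces $\lambda\Delta(s)\ge1$. Letting $s\uparrow\gamma$ gives
$$\lambda\,\Delta(\gamma)\ge1.$$

By Fubini's theorem, there are arbitrarily small $c>0$ such that $\gamma$ is differentiable at $(t+c,t)$ for almost every $t\in(0,\tau-c)$. By monotonicity, $\gamma$ lies in $[r,r_0]$ on this whole segment. The function $t\mapsto\Phi(\gamma(t+c,t))$ is nondecreasing, takes values in $[0,\Phi(r)]$, and has derivative at least 1 almost everywhere. A nondecreasing function grows by at least the integral of its derivative. Hence $\tau-c\le\Phi(r)$, which proves (9).

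**Parts (a) and (b).** For any $\epsilon>0$, Lemma 4 allows $\Delta(s)=(1+\epsilon)(r_0-s)/A$ when $r_1$ is close enough to $r_0$. This gives (a). In a log-concave location model, it allows $\Delta(s)=a(s)-b(s)$ with $r_1=p\kappa$. Together with Theorem 1, this gives (b).

**Part (c).** Reserve $K$ rows for each label. For $y\in\{0,\dots,K\}^C$, let the first $y_l$ rows reserved for $l$ vote for $l$, and leave all other rows empty. For $y=n$, an independent uniform permutation of the rows produces the distribution in (c). Fix a permutation for which the expected certificate is at least its average over permutations.

The defense now induces a rule $H$ on frequency vectors. The tables of $n$ and $y$ differ in at most $\|y-n\|_1$ rows. Thus (10) holds for the defense's certificate whenever $u,v<\tau/2$. The argument above then gives $\tau/2\le\Phi(r)$. $\square$

## C Proof of Theorem 3

Let $y$ be reachable. By (4), $\|y-n\|_1\le2B$.

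**Locating the thresholds.** If $\hat\theta(y)>\theta_0+w$, then $k$ entries of $y$ exceed $\theta_0+w$. The number of added votes is then at least the first sum in (2), which is impossible. Likewise, $\hat\theta(y)<\theta_0-w$ would require removing at least the second sum in (2).

Hence $|\hat\theta(y)-\theta_0|\le w$. The chosen pair $t$ therefore satisfies $|t_i-\theta_0|\le3w$. Moreover, every pair $(\theta_0+s,\theta_0-s)$ with $|s|\le w$ is a candidate.

**Finding an uncrowded pair.** Changing one frequency by one changes $W_{(\theta_0+s,\theta_0-s)}$ by a total of at most $2h$ in absolute value, summed over $s$. It changes $S_{(\theta_0+s,\theta_0-s)}$ for at most one $s$. Since a minimum is at most an average,
$$\Psi_t(y)\le\frac1{2w+1}\sum_{s=-w}^w\Psi_{(\theta_0+s,\theta_0-s)}(n)+\frac{(\nu h+1)B}w.\tag{11}$$

**Charging each crossing twice.** Let $Z=S_t(n)\,\triangle\,S_t(y)$. For $l\in Z$, the threshold lies between $n_l$ and $y_l$, so $|y_l-n_l|\ge\psi_l(y_l)+\psi_l(n_l)$. For every other label, $|y_l-n_l|\ge\psi_l(y_l)-\psi_l(n_l)$. Summing, and using $\sum_l\psi_l(y_l)=hC-W_t(y)$ and the same identity for $n$, we obtain
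$$2\sum_{l\in Z}\psi_l(n_l)\le2B+W_t(y)-W_t(n).\tag{12}$$

**Counting correct labels.** The quantity $|S\cap L|-q|S|$ decreases only when a correct label leaves $S$ or an incorrect label enters it. These changes cost $1-q$ and $q$ respectively. By the definition of $Q_t$ and (12),
$$|S_t(y)\cap L|-q|S_t(y)|\ge Q_t-\nu\sum_{l\in Z}\psi_l(n_l)\ge Q_t-\nu B+\tfrac\nu2\big(W_t(n)-W_t(y)\big).$$
Whether we pad or trim,
$$|H(y)\cap L|\ge|S_t(y)\cap L|-q|S_t(y)|+qk-\big||S_t(y)|-k\big|.$$
Consequently,
$$|H(y)\cap L|\ge qk+Q_t+\tfrac\nu2W_t(n)-\Psi_t(y)-\nu B.$$
Substituting (11) proves (3). $\square$

## D Proof of Theorem 4

Fix a small $\tau>0$ and let $C\to\infty$. We apply the Glivenko–Cantelli theorem to each half of the labels and each value of $Y_l$. All estimates below hold up to terms that tend to zero in probability, uniformly over $|t_i-\theta_0|\le3w$. Implied constants depend only on the model.

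We have $\theta_0/K\to\theta$. Both sums in (2), divided by $KC$, are $\Theta(\tau^{2/3})$, whereas $B/(KC)\le\tau$. So (2) holds with probability tending to one. We now estimate the terms of (3), divided by $C$.

1. **Size error.** For the pairs $(\theta_0+s,\theta_0-s)$, the first-order changes in the two halves cancel. Since $f_0+f_1$ is Lipschitz, $\big||S_t(n)|-k\big|/C=O(\tau^{2/3})$.

2. **Crowding.** Every pair $t$ in the range satisfies
$$\frac{\nu W_t(n)}{2C}=\frac{\nu K}2\,\tau^{4/5}\big(f_0(\theta)+f_1(\theta)+O(\tau^{1/3})\big).$$
The two crowding terms in (3) therefore cancel up to $O(\tau^{19/30})$.

3. **Clean value.** The first two terms of $Q_t$ contribute $\frac12\sum_{i=1}^2\int_{t_i/K}^\infty\varphi$. Since $\varphi$ is Lipschitz and $\varphi(\theta)=0$, this equals $r_0-q\kappa-O(\tau^{2/3})$.

4. **Crossings.** For small $\tau$ we have $\nu h\ge1$, so the truncation in $\psi_l$ does not affect $Q_t$. The two sums subtracted in $Q_t$ total
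$$\frac{(1-q)^2f_1(\theta)+q^2f_0(\theta)+O(\tau^{1/3})}{2\nu K}=\sqrt{A\tau/2}+O(\tau^{5/6}).$$

5. **Budget.** We have $\nu B/C\le\sqrt{A\tau/2}$ and $(\nu h+1)B/(wC)=O(\tau^{17/30})$.

Combining these with $qk/C\to q\kappa$ gives the claimed certificate.

Finally, fix $\epsilon\in(0,1)$ and take $\tau=(1-\epsilon)(r_0-r)^2/(2A)$. When $r$ is close enough to $r_0$, the certificate exceeds $rC$ with probability tending to one. Since $R_H\ge0$ always, it follows that
$$\tau^*(r)\ge(1-o(1))\frac{(r_0-r)^2}{2A}\qquad(r\uparrow r_0).$$
Theorem 2(a) gives the matching upper bound, and dividing by the formula in Theorem 1 gives the stated limit. $\square$
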